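# Exact minimax embedding of inhomogeneous Poisson processes on multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-stamped interactions of several types can be modelled by Poisson processes whose intensities are inner products of a dynamic and a layer-specific latent position. Corneck, Cohen and Sanna Passino proved two-to-infinity norm consistency of a spectral estimator of these positions. For $N$ nodes, $L=o(N^{1/2})$ layers and Lipschitz trajectories, their bound is at best of order $(NL)^{-1/4}\log^{3/4}N$. We show that the smallest achievable error has order $\{\log(NL)/(NL)\}^{1/3}$ for every $L$, and we find its exact constant. The exact result extends to every Hölder smoothness and to layers of bounded or vanishing expected degree, where the constant is governed by an empirical Bayes information matrix. When degrees dominate $\log(NL)$, we also find the exact constant for the layer-specific positions.

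## 1 Introduction

Many networks are recorded as streams of events, each with a sender, a recipient, a time and a type. The multiplex inhomogeneous Poisson process dot product graph (MIPP-DPG) of Corneck et al. (2026) describes such a stream by trajectories $\mathbf X(t)$ for the senders and layer-specific positions $\mathbf Y$ for the recipients. Those authors divide time into $M$ bins and apply the doubly unfolded adjacency spectral embedding (DUASE) of Baum et al. (2024). For $K$-Lipschitz trajectories, their Theorem 1 bounds the largest row-wise errors for $\mathbf X(\cdot)$ and $\mathbf Y$ by
$$
O\Big(\frac KM+\frac{M\log^{3/2}N}{\sqrt{NL}}\Big)\quad\text{and}\quad O\Big(\sqrt{\frac MN}\log^{3/2}N\Big),\tag{1.1}
$$
provided that $M=o(N^{1/2}/\log^4N)$ and $L=o(N^{1/2})$.

In this work we find the best possible bounds for the same two errors. For fixed $K$ they are asymptotically equal to
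$$
\Big\{\frac{K\sigma^2\log\max(N^6,N^4L)}{NL}\Big\}^{1/3}\quad\text{and}\quad\Big\{\frac{2\tau^2\log(NL)}N\Big\}^{1/2},\tag{1.2}
$$
where $\sigma^2$ and $\tau^2$ are worst-case inverse Fisher informations. The first expression holds for every $L$, and the second whenever $\log L=o(N)$. A refined spectral estimator attains both. If the intensities are bounded away from zero, no estimator improves either constant. We derive (1.2) from a result that covers all Hölder classes and also sparse layers.

Section 2 presents the model and the estimator, and Section 3 states the upper and lower bounds. Section 4 discusses their limitations. All proofs are in the appendices.

### 1.1 Background and related literature

For single-layer networks in continuous time, Modell et al. (2023) bound the uniform error of intensity profile projection. After normalisation their bound has order $N^{-1/3}\log^{5/3}N$, so the exponent $1/3$ already appears there. Romero et al. (2025) develop a multiresolution method for a related model. For static graphs, Yan and Levin (2023) give two-to-infinity minimax rates, and Xie and Xu (2023) make a spectral embedding efficient by one reweighting step. Xie and Huang (2026) analyse such a step in a different multilayer model when $L^2\log^2N=o(N)$. Chang and Cape (2025) develop extreme value theory for the two-to-infinity error in matrix denoising. We know of no earlier lower bound for the MIPP-DPG.

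Exact supremum norm constants for a single curve are due to Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). We use their optimal recovery kernels and priors made of signed bumps. The additional difficulty here is that the curves are observed through $NL$ unknown vectors, each of which may be informed by very few events.

Our construction borrows three further ideas. The pilot pairs events with a common recipient, as do the methods of Lei and Lin (2023) and Stephan and Zhu (2023). The refinement is a split-sample instrumental variable estimator (Angrist and Krueger, 1995). In sparse layers its instruments combine the ratio formula of Robbins (1956) with the extrapolation of Good and Toulmin (1956).

### 1.2 Matrix and norm notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. For functions, $\|\cdot\|_2$ is the $L^2$ norm. Given $\beta>0$, put $\nu=\lceil\beta\rceil-1$ and
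$$[f]_\beta=\sup_{t\ne u}\|f^{(\nu)}(t)-f^{(\nu)}(u)\|/|t-u|^{\beta-\nu}.$$
A sequence of square matrices is *well conditioned* if the matrices and their inverses are bounded.

### 1.3 Probabilistic asymptotic notation

Limits are taken as $N\to\infty$. The quantities $d,\beta,B,\delta$ and the kernels introduced below are fixed, and constants $C$ may depend on them. Everything else may vary with $N$. A bound holds *with overwhelming probability* if, for each fixed $a>0$, it fails with probability $O(N^{-a})$, the constants in the bound being allowed to depend on $a$.

## 2 Multiplex inhomogeneous Poisson process dot product graphs

### 2.1 Defining the model

Call a pair consisting of a layer and a recipient a *column*, and index the columns by $j\in[p]$, where $p=NL$. Events from node $i$ to column $j$ form independent Poisson processes on $[0,1]$ with intensities
$$\rho\,X_i(t)^\top Y_j\ge0,\qquad X_i(t),Y_j\in\mathbb R^d .$$
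The positions are deterministic and unknown. They form the rows of $\mathbf X(t)\in\mathbb R^{N\times d}$ and $\mathbf Y\in\mathbb R^{p\times d}$. The factor $\rho\in(0,1]$ controls sparsity, and $\rho=1$ gives the model of Corneck et al. (2026). Put
$$\gamma=\rho N,\qquad n=\rho NL,\qquad g=\min(1,\gamma).$$

Let $\mu$ be the uniform probability measure on $\Omega=[N]\times[0,1]$, and write $X(s)=X_i(t)$ for $s=(i,t)$. Column $j$ is then a Poisson process $\xi_j$ on $\Omega$ with intensity $\gamma X(s)^\top Y_j\,\mu(ds)$.

### 2.2 A refined spectral estimation procedure

The inputs are $d$, $\rho$, a bound $B\geq1$ on the positions, a floor $\delta>0$, a bandwidth $h$, a fraction $\epsilon<1/3$ and two kernels. Undefined inverses and ratios are set to zero. One step depends on whether the layers are *dense* ($\gamma\to\infty$) or *sparse* ($\gamma=O(1)$).

Let $I_0=\mathbb R$ and $I_1=[0,\infty)$, and fix $A\ge1$. For $\iota\in\{0,1\}$, the kernel $\varphi_\iota\in C^1(\mathbb R)$ is supported in $I_\iota\cap[-A,A]$ and has a finite bias constant
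$$b(\varphi_\iota)=\sup\Big\{\Big|\int\varphi_\iota f-f(0)\Big|:[f]_\beta\le1\text{ on }I_\iota\cap[-A,A]\Big\}.$$
Define
$$
\varphi(t,u)=\frac1h\begin{cases}\varphi_1\{(u-t)/h\},&t<Ah,\\ \varphi_0\{(u-t)/h\},&Ah\le t\le1-Ah,\\ \varphi_1\{(t-u)/h\},&t>1-Ah.\end{cases}
$$

Assign each event independently to fold 1, 2 or 3 with probability $\epsilon$ each, and otherwise to fold 0. Put $\pi=1-3\epsilon$, and write $\xi_j^0,\dots,\xi_j^3$ for the folds of column $j$. Divide time into $M=\lceil1/h\rceil$ equal bins, so that $\Omega$ splits into $R=NM$ *cells*. Let $\Pi$ be the projection onto the centred ball of radius $B^2$.

**Step 1 (spectral pilot).** Let $q=\lceil\epsilon\gamma\rceil$, and give each event of fold 1 an independent uniform label in $[q]\times[4]$. For each column and each $l\in[q]$, if both labels $(l,1)$ and $(l,2)$ occur, choose one event uniformly with each label and record the ordered pair of their cells. Let $\mathbf P_1\in\mathbb R^{R\times R}$ count the recorded pairs. Form $\mathbf P_2$ in the same way from the labels $(l,3)$ and $(l,4)$.

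Multiply the matrix of the top $d$ right singular vectors of $\mathbf P_1$ by $\sqrt R$, and project its rows onto the centred ball of radius $2B^2$ to obtain $\boldsymbol\Phi$. Set $\check{\mathbf F}=\mathbf P_2\boldsymbol\Phi$ and $\mathbf F=\check{\mathbf F}(\check{\mathbf F}^\top\check{\mathbf F}/R)^{-1/2}$. The rows $F_c$ of $\mathbf F$ define a function $F:\Omega\to\mathbb R^d$ that is constant on cells. Put
$$U_j=\frac1{\epsilon\gamma}\int F\,d\xi_j^3,\qquad\check Y_j=\Pi\Big(\frac1{\epsilon\gamma}\int F\,d\xi_j^2\Big).$$

**Step 2 (column summaries).** We define a function $Z$ of a finite set of points of $\Omega$. For dense layers, $Z(s_1,\dots,s_k)=\Pi\{\gamma^{-1}\sum_lF(s_l)\}$. For sparse layers, let $D_j$ be the number of points of $\xi_j^2$, and form the tensors
$$\hat{\mathcal M}_k=\frac1{p(\epsilon\gamma)^k}\sum_j(1-1/\epsilon)^{D_j-k}\sum F(s_1)\otimes\cdots\otimes F(s_k).$$
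The inner sum runs over ordered $k$-tuples of distinct points of $\xi^2_j$, and equals one if $k=0$. Then
$$Z(s_1,\dots,s_k)=\Pi\left(\frac{\hat{\mathcal M}_{k+1}[F(s_1),\dots,F(s_k),\,\cdot\,]}{\hat{\mathcal M}_k[F(s_1),\dots,F(s_k)]}\right).\tag{2.1}$$
In both cases, let $Z_{ij}$ be the value of $Z$ at the points of $\xi_j^0$ not sent by node $i$.

**Step 3 (dynamic positions).** For $(i,t)$ in cell $c$, put $w_{cj}=Z_{ij}/(F_c^\top Z_{ij}\vee\delta)$ and
$$\hat X_i(t)=\Big(\frac1p\sum_jw_{cj}U_j^\top\Big)^{-1}\frac1{\pi n}\sum_jw_{cj}\int\varphi(t,u)\,\xi_j^0(\{i\}\times du).\tag{2.2}$$

**Step 4 (layer-specific positions).** Put $v_j(s)=F(s)/\{F(s)^\top\check Y_j\vee\delta\}$ and
$$\hat Y_j=\hat{\mathbf C}(F)\,\hat{\mathbf C}(v_j)^{-1}\frac1{\pi\gamma}\int v_j\,d\xi_j^0,\qquad\hat{\mathbf C}(f)=\frac1{\epsilon\gamma p}\sum_{l=1}^p\Big(\int f\,d\xi_l^3\Big)\check Y_l^\top .$$

Given the pilot, the $U_j$ are exactly unbiased for one common linear image of the $Y_j$, and they are independent of the weights in (2.2). Their errors therefore average out over the columns. This is why $L$ needs no restriction.

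## 3 Theoretical results

We separate the conditions that control the variance from the one that controls the bias.

**Assumption 1 (Variance assumptions).**

i. (Boundedness) $\|X(s)\|\le B$ and $\|Y_j\|\le B$ for all $s$ and $j$.

ii. (Non-degeneracy) The matrices $\mathbf Q_X=\int XX^\top d\mu$ and $\mathbf Q_Y=p^{-1}\sum_jY_jY_j^\top$ have all eigenvalues at least $1/B$.

iii. (Sparsity) Either $\gamma\to\infty$, or else $\gamma=O(1)$, $d\ge2$ and $X(s)^\top Y_j\ge\delta$ for all $s$ and $j$.

**Assumption 2 (Bias assumption).** $[X_i]_\beta\le K$ for every $i$, where $K$ may depend on $N$.

The constants are defined through a *generic column*. Draw $y$ uniformly from $Y_1,\dots,Y_p$ and, given $y$, a Poisson process $\xi$ with intensity $\gamma X^\top y\,d\mu$. Write $\mathbb E_*$ for expectation over this experiment, which is independent of the data, and let $\bar Y=\bar Y(\xi)=\mathbb E_*(y\mid\xi)$. Define
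$$\mathcal I(x)=\mathbb E_*\frac{\bar Y\bar Y^\top}{x^\top\bar Y\vee\delta},\qquad\mathcal J_j=\int\frac{XX^\top}{X^\top Y_j\vee\delta}\,d\mu,$$
$$\sigma^2=\max_s\|\mathcal I\{X(s)\}^{-1}\|,\qquad\tau^2=\max_j\|\mathcal J_j^{-1}\|.$$
The floor is inactive when all $X(s)^\top Y_j\ge\delta$. Assumption 1 gives $\tau\asymp1$.

**Proposition 1 (Behaviour of the information).** *Under Assumption 1, $\sigma^2\asymp1/g$. For dense layers, uniformly over $\|x\|\le B$,*
$$\mathcal I(x)=\frac1p\sum_j\frac{Y_jY_j^\top}{x^\top Y_j\vee\delta}+O(\gamma^{-1/2}).\tag{3.1}$$

Without the floor, the sum in (3.1) is the Fisher information per column when $\mathbf Y$ is known. Thus not knowing $\mathbf Y$ will cost nothing to first order once degrees diverge, however slowly.

### 3.1 Asymptotic consistency

Put $H_0=\log(N/h)$, $H_1=\log N$, $r=\{H_0/(ngh)\}^{1/2}$ and $r_Y=(\gamma^{-1}\log p)^{1/2}$.

**Theorem 1 (Two-to-infinity norm bound).** *Let Assumptions 1 and 2 hold. Suppose that $h$, $Kh^\beta$ and $\epsilon$ tend to zero, with $\epsilon^2\ge r\vee(1/\log N)$. There are random $\mathbf W\in\mathrm{GL}(d)$ such that, for each $\eta>0$, with probability tending to one,*
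$$\sup_{t\in[0,1]}\|\hat{\mathbf X}(t)\mathbf W-\mathbf X(t)\|_{2,\infty}\le(1+\eta)\max_{\iota\in\{0,1\}}\Big\{b(\varphi_\iota)Kh^\beta+\sigma\|\varphi_\iota\|_2\sqrt{\frac{2H_\iota}{nh}}\Big\}.\tag{3.2}$$
*If also $\epsilon^2\ge r_Y$, then with probability tending to one,*
$$\|\hat{\mathbf Y}\mathbf W^{-\top}-\mathbf Y\|_{2,\infty}\le(1+\eta)\,\tau\sqrt{2\gamma^{-1}\log p}.\tag{3.3}$$
*The convergence is uniform over positions satisfying the assumptions. For dense layers, the same statements hold eventually almost surely with $\eta=1$.*

To compare with (1.1), adopt Assumptions 1 and 2.i of Corneck et al. (2026), and take $\rho=\beta=1$ and $h=1/(M\log N)$, with $M$ their number of bins. Theorem 1 then gives the almost sure bounds
$$O\Big(\frac K{M\log N}+\sqrt{\frac M{NL}}\log N\Big)\quad\text{and}\quad O\Big(\sqrt{\frac{\log N}N}\Big).$$
Each term is of smaller order than its counterpart in (1.1), even before $h$ is optimised.

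Their theorem has a second case, Assumption 2.ii, which needs a correction. With $\mathbf P(t)$ the projector onto the column space of $\mathbf X(t)$, that case assumes
$$\|\mathbf P(t)-\mathbf P(u)\|\le K_1|t-u|,\qquad\|\mathbf P(t)\{\mathbf X(t)-\mathbf X(u)\}\|_{2,\infty}\le K_2|t-u|,$$
and asserts (1.1) with $K=K_1+K_2$. Take $d=L=1$, $Y_j=1$, $X_1(t)=2+\sin(\sqrt Nt)$ and $X_i=2$ for $i>1$. The conditions hold with $K_1=1$ and $K_2=9$. For $M\asymp N^{1/4}$ and large $N$, however, $X_1$ covers $[1,3]$ in every bin, so any estimator that is constant on bins has error at least one. In general,
$$\mathbf X(t)-\mathbf X(u)=\mathbf P(t)\{\mathbf X(t)-\mathbf X(u)\}+\{\mathbf P(t)-\mathbf P(u)\}\mathbf X(u),$$
so the two conditions imply our Assumption 2 with $\beta=1$ and $K=K_2+B\sqrt NK_1$.

### 3.2 Exact minimax error

Define the losses
$$\mathcal L_X=\inf_{\mathbf W\in\mathrm{GL}(d)}\sup_t\|\hat{\mathbf X}(t)\mathbf W-\mathbf X(t)\|_{2,\infty},\qquad\mathcal L_Y=\inf_{\mathbf W\in\mathrm{GL}(d)}\|\hat{\mathbf Y}\mathbf W-\mathbf Y\|_{2,\infty},$$
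and the optimal recovery constants
$$E_\iota=\inf\{\|f\|_2^2:f\text{ compactly supported on }I_\iota,\ f(0)=1,\ [f]_\beta\le1\}.$$
For $\beta\le1$, every feasible $f$ is at least $1-|u|^\beta$, and $(1-|u|^\beta)_+$ is feasible. Hence in that case $E_0=2E_1=4\beta^2/\{(\beta+1)(2\beta+1)\}$.

Fix any sequence $(X^0,Y^0)$ satisfying Assumptions 1 and 2 with $X^0(s)^\top Y_j^0\ge2\delta$, and let $\sigma_0,\tau_0$ be its constants. Let $h_*$ be the unique solution of
$$nK^2h^{2\beta+1}=2\sigma_0^2\max\Big\{\frac{\log(N/h)}{E_0},\frac{\log N}{E_1}\Big\},\tag{3.4}$$
and put
$$\psi_X=Kh_*^\beta,\qquad\psi_Y=\tau_0\sqrt{2\gamma^{-1}\log p}.$$
Consider all positions that satisfy Assumptions 1 and 2, with $2B$ in place of $B$, and have $X(s)^\top Y_j\ge\delta$. Let $\Theta_X(\eta)$ contain those with $\sigma\le(1+\eta)\sigma_0$, and $\Theta_Y(\eta)$ those with $\tau\le(1+\eta)\tau_0$.

**Theorem 2 (Exact minimax error).** *Suppose that $K$ is bounded away from zero and $\psi_X\to0$. For every $\eta\in(0,1)$,*
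$$\inf_{\hat{\mathbf X}}\sup_{\Theta_X(\eta)}\mathbb P\{\mathcal L_X>(1-\eta)\psi_X\}\to1,$$
*where the infimum is over all estimators. The estimator of Section 2.2, with $h=h_*$ and suitable kernels and $\epsilon$, satisfies*
$$\sup_{\Theta_X(\eta)}\mathbb P\{\mathcal L_X>(1+2\eta)\psi_X\}\to0.$$
*If also $\psi_Y\to0$, both statements hold with $Y$ in place of $X$.*

For fixed $K$, write $n_*=ng=\rho NL\min(1,\rho N)$. Then $\psi_X\to0$ exactly when $n_*/\log N\to\infty$, and in that case
$$\psi_X\asymp\{\log(Nn_*)/n_*\}^{\beta/(2\beta+1)}.$$
If moreover $\rho=\beta=1$, then $E_0=2/3$, $E_1=1/3$ and $3\log(N/h_*)\sim\log(N^4L)$, which gives (1.2).

The second term in (3.4) comes from the ends of the observation window. For a single curve the ends do not affect the constant. Here there are $2N$ of them, and in (1.2) they determine the error whenever $L\le N^2$.

## 4 Conclusion and discussion

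Theorems 1 and 2 determine the two-to-infinity error in the MIPP-DPG to first order, with no restriction on the number of layers for the trajectories. The bounds concern the estimator of Section 2.2, and we do not claim that unmodified DUASE attains them. The optimal tuning uses the class parameters, including $\beta$ and $K/\sigma_0$, and we have not studied adaptation or finite-sample performance. The lower bounds, and the upper bound for sparse layers, require $X(s)^\top Y_j$ to stay away from zero.

## A Prerequisites for Theorems 1 and 2

### A.1 Poisson processes and Bernstein's inequality

Independent labelling splits a Poisson process into independent Poisson processes. For a Poisson process $\xi$ with intensity measure $\lambda$, Mecke's formula states that
$$\mathbb E\sum f(s_1,\dots,s_k,\xi\setminus\{s_1,\dots,s_k\})=\int\mathbb Ef(s_1,\dots,s_k,\xi)\,d\lambda^k,$$
where the sum is over ordered tuples of distinct points (Last and Penrose, 2017, Chapters 4 and 5).

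Say that $\zeta$ has *type $(v,b)$* in either of two cases:

- it is a centred Poisson integral of a function bounded by $b$, with variance at most $v$;
- it is a centred sum of independent variables bounded by $b$, whose second moments sum to at most $v$.

Then $\log\mathbb Ee^{z\zeta}\le vz^2/(2-2b|z|)$ for $|z|<1/b$, and consequently (Boucheron et al., 2013, Chapter 2)
$$\mathbb P(|\zeta|>\sqrt{2vx}+bx)\le2e^{-x}.\tag{A.1}$$
If every $\zeta(t)$ has type $(v,b)$, then (A.1) also holds for the average of $|\zeta(t)|$ over an interval. This follows by applying Jensen's inequality to the exponential moment.

### A.2 Matrix inequalities

Let $\mathbf G$ be a sum of independent centred $R\times R$ matrices of norm at most 2, with $\|\mathbb E\mathbf G\mathbf G^\top\|\vee\|\mathbb E\mathbf G^\top\mathbf G\|\le v$. Then $\mathbb P(\|\mathbf G\|\ge t)\le2R\exp\{-t^2/(2v+4t/3)\}$ (Tropp, 2015, Theorem 1.6.2).

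Suppose that a matrix of rank $d$ is perturbed by a matrix whose norm is $o(1)$ times the $d$th singular value. By Wedin (1972), the matrix of top $d$ right singular vectors changes by $o(1)$ in Frobenius norm, up to an orthogonal factor.

### A.3 Hölder functions

If $[f]_\beta\le1$ on a unit interval, then $f,\dots,f^{(\nu)}$ are within one of the corresponding derivatives of a Taylor polynomial of degree $\nu$. Equivalence of norms on such polynomials gives
$$\max_{l\le\nu}\|f^{(l)}\|_\infty\le C(1+\|f\|_2).\tag{A.2}$$
For $\beta>1$, rescaling intervals of length $\min(1,K^{-1/\beta})$ yields $\|X_i'\|_\infty\le C(1+K^{1/\beta})$. So for every $\beta$, the conditions $h\to0$ and $Kh^\beta\to0$ imply
$$\max_i\sup_{|t-u|\le(A+1)h}\|X_i(t)-X_i(u)\|\to0.\tag{A.3}$$

## B Key propositions

These propositions are proved in Appendix E. The first is the duality of Donoho (1994), in a form that gives smooth kernels and covers the half-line.

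**Proposition 2 (Kernels).** *We have $E_\iota>0$. For each $\eta>0$ there are $A$ and kernels as in Section 2.2 with $b(\varphi_\iota)+\sqrt{E_\iota}\|\varphi_\iota\|_2\le1+\eta$ for $\iota=0,1$.*

The next two hold under the conditions of Theorem 1. Put $\mathbf T=\int FX^\top d\mu$.

**Proposition 3 (Pilot).** *With overwhelming probability, $\mathbf T$ is well conditioned, $\max_j\|\mathbf TY_j\|\le B^2$, and $\sup_s\|F(s)-\mathbf T^{-\top}X(s)\|=o(1)$.*

Obtain $\xi^{-i}$ from the generic column by deleting the points of node $i$ and keeping each remaining point with probability $\pi$.

**Proposition 4 (Column summaries).** *With probability tending to one,*
$$\max_i\mathbb E_*\|Z(\xi^{-i})-\mathbf T\bar Y(\xi)\|^2=o(g).$$
*For dense layers this holds throughout the event of Proposition 3.*

The last two are used for the lower bounds.

**Proposition 5 (Recovering many signs).** *Let $\theta$ be uniform on $\{\pm1\}^m$, with $m\to\infty$. Given $\theta$, observe finitely many independent Bernoulli variables with means $\varpi(1+\theta_kz_{kl})$, where $\varpi\to0$ and $\max|z_{kl}|\to0$. Suppose that*
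$$V:=\varpi\sum_{k,l}z_{kl}^2\le2(1-\eta)m\log m$$
*for a fixed $\eta>0$. Then the largest probability of guessing $\theta$ correctly tends to zero.*

**Proposition 6 (Stability).** *In the setting of Theorem 2, let $X$ agree with $X^0$ outside a set of measure $o(1)$, and take values within $o(1)$ of the range of $X^0$. For dense layers let $Y=Y^0$. For sparse layers draw the $Y_j$ independently and uniformly from $Y^0_1,\dots,Y^0_p$. Then $\sigma\le\{1+o_{\mathbb P}(1)\}\sigma_0$, uniformly over such $X$.*

## C Proof of Theorem 1

Condition on folds 1 and 2, work on the events of Propositions 3 and 4, and take $\mathbf W=\mathbf T$. All estimates below are uniform over cells and over admissible positions.

**The weights.** Fix a cell $c$ of node $i$, and let $x$ be the value of $X$ at its midpoint. Put $\mathbf S=\mathcal I(x)^{-1/2}$, so that $\|\mathbf S\|\le\sigma\le Cg^{-1/2}$. Let $\tilde w_j=\mathbf S\mathbf T^{-1}w_{cj}$, which has norm at most $Cg^{-1/2}$. For the generic column define
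$$\tilde w=\frac{\mathbf S\mathbf T^{-1}Z(\xi^{-i})}{F_c^\top Z(\xi^{-i})\vee\delta},\qquad w^\circ=\frac{\mathbf S\bar Y}{x^\top\bar Y\vee\delta}.$$
Since $F_c=\mathbf T^{-\top}x+o(1)$,
$$\|\tilde w-w^\circ\|\le Cg^{-1/2}\|Z(\xi^{-i})-\mathbf T\bar Y\|+o(1)\|\mathbf S\bar Y\|.$$
The definition of $\mathcal I$ gives $\mathbb E_*\|\mathbf S\bar Y\|^2\le C$. Hence $\mathbb E_*\|\tilde w-w^\circ\|^2=o(1)$ by Proposition 4. The same definition gives
$$\mathbb E_*\{w^\circ(\mathbf S\bar Y)^\top\}=\mathbf I,\qquad\mathbb E_*(w^\circ w^{\circ\top}x^\top\bar Y)\preceq\mathbf I.$$
Given $\xi$, the vector $\tilde w$ is independent of $y$, so $y$ may be replaced by $\bar Y$ in expectations that are linear in $y$. It follows that the three averages below satisfy the stated relations in expectation:
$$\mathbf A_c:=\frac1p\sum_j\tilde w_jY_j^\top\mathbf S=\mathbf I+o(1),\quad\frac1p\sum_j\tilde w_j\tilde w_j^\top x^\top Y_j\preceq\{1+o(1)\}\mathbf I,\quad\frac1p\sum_j\|\tilde w_j\|^2\le C.\tag{C.1}$$
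Their centred entries have type $(C/(pg),C/(pg))$, and $H_0/(pg)\le r^2\to0$. By (A.1), (C.1) holds in all cells with overwhelming probability. For a cell of node $i$, this event involves neither fold 3 nor the fold 0 events of node $i$.

**The matrix in (2.2).** Let $\boldsymbol\Delta_c=p^{-1}\sum_j\tilde w_j(\mathbf T^{-1}U_j-Y_j)^\top$, and note that $U_j$ has conditional mean $\mathbf TY_j$. Given fold 0 and (C.1), the entries of $g^{-1/2}\boldsymbol\Delta_c$ have type $(v,v)$ with $v=C/(\epsilon g\gamma p)$. Since $\gamma p=Nn$, we have $vH_0=Cr^2h/(\epsilon N)=o(r^2)$. So with overwhelming probability
$$\max_c\sigma\|\boldsymbol\Delta_c\|=o(r).\tag{C.2}$$

**Decomposition.** Let $X_i^h(t)=\int\varphi(t,u)X_i(u)\,du$, and let $\iota$ index the kernel used at $t$. Applying the definition of $b(\varphi_\iota)$ in every direction gives
$$\|X_i^h(t)-X_i(t)\|\le b(\varphi_\iota)Kh^\beta.\tag{C.3}$$
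Given the fold 0 events of the other nodes,
$$\zeta(t)=\frac1{\pi n}\sum_j\tilde w_j\int\varphi(t,u)\,\xi^0_j(\{i\}\times du)-\mathbf A_c\mathbf S^{-1}X_i^h(t)$$
is a centred Poisson integral. Rearranging (2.2) gives the identity
$$\mathbf T^\top\hat X_i(t)-X_i^h(t)=\mathbf S(\mathbf A_c+\boldsymbol\Delta_c\mathbf S)^{-1}\{\zeta(t)-\boldsymbol\Delta_cX_i^h(t)\}.$$
By (C.1) and (C.2),
$$\|\mathbf T^\top\hat X_i(t)-X_i^h(t)\|\le\{1+o(1)\}\sigma\|\zeta(t)\|+o(r).\tag{C.4}$$

**The noise.** By (C.1) and (A.3), for each unit vector $z$ the variable $z^\top\zeta(t)$ has type
$$\Big(\frac{\{1+o(1)\}\|\varphi_\iota\|_2^2}{nh},\ \frac C{\sqrt g\,nh}\Big).$$
The variable $hz^\top\zeta'(t)$ has the same type up to constants.

Cut the cells into intervals of length at most $\epsilon h$, on each of which one branch of $\varphi(t,u)$ applies. Over all nodes, $O(e^{H_\iota}/\epsilon)$ intervals suffice for kernel $\iota$. On each interval, $\sup|z^\top\zeta|$ is at most its value at the midpoint plus $\epsilon$ times the average of $|hz^\top\zeta'|$.

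Fix $\eta_1>0$, and a finite set of unit vectors $z$ such that $\|\cdot\|\le(1+\eta_1)\max_z|z^\top\cdot|$. Apply (A.1) at level $(1+\eta_1)H_\iota$ to the midpoint values and to the averages. Outside an event of probability $O(N^{-\eta_1}/\epsilon)=o(1)$, for all nodes and times,
$$\sigma\|\zeta(t)\|\le(1+\eta_1)^{3/2}\sigma\|\varphi_\iota\|_2\sqrt{2H_\iota/(nh)}+o(r).$$
Here the linear terms in (A.1) contribute $O(r^2)$ and the averages contribute $O(\epsilon r)$. By Proposition 1, the maximum in (3.2) is at least $r/C$. Combining with (C.3) and (C.4), and taking $\eta_1$ small, proves (3.2).

**The layer-specific positions.** Suppose that $\epsilon^2\ge r_Y$. By (A.1) applied to fold 2, $\max_j\|\check Y_j-\mathbf TY_j\|=o(1)$ with overwhelming probability. On this event,
$$\mathbf D:=\frac1p\sum_lY_l\check Y_l^\top=\mathbf Q_Y\mathbf T^\top+o(1),\qquad\mathbf B_j:=\int v_jX^\top d\mu=\mathbf T^{-\top}\mathcal J_j+o(1)$$
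are well conditioned.

Given folds 1 and 2, the means of $\hat{\mathbf C}(F)$ and $\hat{\mathbf C}(v_j)$ are $\mathbf T\mathbf D$ and $\mathbf B_j\mathbf D$. Their centred entries have type $(C/(\epsilon\gamma p),C/(\epsilon\gamma p))$, so they are all $o(r_Y)$ with overwhelming probability. Therefore
$$\mathbf T^{-1}\hat Y_j=\{\mathbf I+o(r_Y)\}(Y_j+\zeta_j),\qquad\zeta_j=\frac1{\pi\gamma}\int\mathbf B_j^{-1}v_j\,d\xi_j^0-Y_j .$$
Now $\mathbf B_j^{-1}v_j=\mathcal J_j^{-1}X/(X^\top Y_j\vee\delta)+o(1)$ uniformly. Hence $z^\top\zeta_j$ has type $(\{\tau^2+o(1)\}/\gamma,C/\gamma)$. Applying (A.1) at level $(1+\eta_1)\log p$, with the same finite set of directions, proves (3.3).

**Almost sure bounds.** For dense layers, every auxiliary event above has overwhelming probability. Use the levels $3H_\iota$ and $3\log p$ in the final applications of (A.1). The failure probability becomes $O(N^{-2}\sqrt{\log N})$, which is summable. Since $\sqrt3<2$, the Borel–Cantelli lemma gives the last assertion. ∎

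## D Proof of Theorem 2

**Upper bounds.** Take $h=h_*$. Then $h\to0$, and $r\asymp\psi_X$ by Proposition 1 and (3.4). A suitable $\epsilon$ therefore exists, and it can also satisfy $\epsilon^2\ge r_Y$ if $\psi_Y\to0$. Equation (3.4) gives $\sigma_0\sqrt{2H_\iota/(nh)}\le\sqrt{E_\iota}\,\psi_X$. Both upper bounds now follow from Theorem 1, applied with $2B$, and Proposition 2.

**A prior for the trajectories.** By passing to subsequences, assume that the same index $\iota$ attains the maximum in (3.4) for all $N$. Put $\eta_1=\eta/3$ and $a=(1-\eta_1)\psi_X$. Choose a feasible $f$ in the definition of $E_\iota$ with $\|f\|_2^2\le(1+\eta_1)E_\iota$. Choose $x_0$ in the range of $X^0$ and a unit vector $v$ with $v^\top\mathcal I(x_0)v=\sigma_0^{-2}$. In this appendix, $\mathcal I$ and the generic column refer to $(X^0,Y^0)$.

Let $\Omega'\subset\Omega$ consist of the first $\lceil N/\log N\rceil$ nodes, and put $\kappa=\mu(\Omega')$. On each of these nodes place bumps $f_k(t)=f\{(t-t_k)/h\}$ as follows.

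- If $\iota=1$, place one bump, at $t_k=0$.
- If $\iota=0$, place as many bumps as fit inside $(0,1)$, with centres $C_0h$ apart.

The total number $m$ of bumps satisfies $\log m\sim H_\iota$. For $\theta\in\{\pm1\}^m$, set
$$X_\theta=x_0+av\sum_k\theta_kf_k\ \text{ on }\Omega',\qquad X_\theta=X^0\ \text{ elsewhere}.$$
Each $af_k$ has seminorm at most $ah^{-\beta}\le K$. At points in two different bumps, the $\nu$th derivatives of $X_\theta$ differ by at most $2Kh^{\beta-\nu}\|f^{(\nu)}\|_\infty$. So for a large constant $C_0$, the supports are disjoint and Assumption 2 holds.

Draw $\theta$ uniformly, and take $Y$ independently as in Proposition 6. The matrices $\mathbf Q_X$ and $\mathbf Q_Y$ change by $o_{\mathbb P}(1)$, and $X_\theta^\top Y_j\ge2\delta-o(1)$. By Proposition 6, $(X_\theta,Y)\in\Theta_X(\eta)$ with probability tending to one.

**Reduction to independent trials.** Integrating out $Y$ makes different bumps dependent. We remove this dependence by revealing side information.

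Put $\varpi=(\log N)^{-1/2}$ and $u(y)=v^\top y/x_0^\top y$. Generate the events of column $j$ in $\Omega'$ in two stages. First draw a Poisson process of *candidates* with intensity $\varpi^{-1}\gamma x_0^\top Y_j\,d\mu$. Then keep a candidate at $s$ with probability
$$\varpi\Big\{1+a\,u(Y_j)\sum_k\theta_kf_k(s)\Big\}.$$

Let $\mathcal F$ contain all events outside $\Omega'$, all candidates, and $Y_j$ for every column with at least two candidates. Then $\mathcal F$ is independent of $\theta$. Given $\mathcal F$, the $Y_j$ are independent, and each $Y_j$ that remains unknown affects at most one decision to keep a candidate. Hence, given $\mathcal F$ and $\theta$, these decisions are independent. A candidate of column $j$ at a point $s$ of bump $k$ is kept with probability
$$\varpi\{1+\theta_kaf_k(s)u_j\},\qquad u_j=\mathbb E\{u(Y_j)\mid\mathcal F\}.$$
The data are a function of $\mathcal F$ and the decisions. Conditionally on $\mathcal F$, we are in the setting of Proposition 5, with $\max|z_{kl}|\le Ca$.

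**The information $V$.** Put
$$V_0=p\gamma a^2\int\sum_kf_k^2\,d\mu=mna^2h\|f\|_2^2.$$
For dense layers $Y$ is deterministic, and $V$ is a Poisson integral with nonnegative integrand $o(1)$. By (3.1), its mean is $V_0\{\sigma_0^{-2}+o(1)\}$. Its variance is at most its mean.

For sparse layers, a column has expected number of candidates $O(\gamma\kappa/\varpi)=o(\gamma)$. By Mecke's formula, columns with at least two candidates contribute $o(\gamma V_0)$ to $\mathbb EV$.

Now let column $j$ have exactly one candidate, and let $\xi'$ be its events outside $\Omega'$. The posterior of $Y_j$ has density, relative to its prior, proportional to
$$x_0^\top y\,\exp\Big\{-\gamma\Big(\frac\kappa\varpi x_0+\int_{\Omega\setminus\Omega'}X^0d\mu\Big)^{\!\top}y\Big\}\prod_{s\in\xi'}X^0(s)^\top y.$$
The exponent differs by $o(\gamma)$ from the one in the likelihood of the generic column. The factor $x_0^\top y$ cancels the denominator of $u(y)$, so $u_j=u\{\bar Y(\xi')\}+o(\gamma)$ uniformly.

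The generic column has no point in $\Omega'$ except with probability $o(\gamma)$. So the single-candidate columns contribute to $\mathbb EV$ at most
$$V_0\big[\mathbb E_*\{x_0^\top y\;u(\bar Y)^2\}+o(\gamma)\big]=V_0\{\sigma_0^{-2}+o(\gamma)\}.$$
Their contribution to $V$ is a sum of independent nonnegative terms of size $o(1)$, so its variance is at most its mean. Recall also that $\sigma_0^{-2}\asymp\gamma$.

In both regimes, (3.4) gives
$$V_0\sigma_0^{-2}\le2(1-\eta_1)^2(1+\eta_1)\,mH_\iota .$$
The Markov and Chebyshev inequalities therefore give $V\le2(1-\eta_1)m\log m$ with probability tending to one. By Proposition 5, every guess of $\theta$ is correct with probability $o(1)$.

**The alignment.** Given an estimator $\hat{\mathbf X}$, list every $\theta$ for which some $\hat{\mathbf X}\mathbf W_\theta$ lies within $(1-\eta_1)a$ of $\mathbf X_\theta$ in the norm $\sup_t\|\cdot\|_{2,\infty}$. Distances between distinct $\mathbf X_\theta$ lie in $[2a,Ca]$. The listed points $\hat{\mathbf X}\mathbf W_\theta$ are thus $2\eta_1a$-separated and form a set of diameter $O(a)$. They lie in a linear space of dimension at most $d^2$.

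Comparing volumes bounds the length of the list by the constant $(C/\eta_1)^{d^2}$. So the list contains the true $\theta$ with probability $o(1)$. But it contains the true $\theta$ whenever $\mathcal L_X\le(1-\eta)\psi_X$. This proves the lower bound for $\mathcal L_X$.

**The layer-specific positions.** Choose $j_0$ and a unit vector $v$ with $v^\top\mathcal J_{j_0}v=\tau_0^{-2}$. Put $y_0=Y^0_{j_0}$, $m=\lceil p/\log p\rceil$ and $a=(1-\eta_1)\psi_Y$. Keep $X^0$, and replace $Y_k^0$ by $y_0+a\theta_kv$ for $k\le m$. These positions lie in $\Theta_Y(\eta)$ for large $N$.

In column $k\le m$, draw and reveal candidates with intensity $\varpi^{-1}\gamma X^{0\top}y_0\,d\mu$. Keep a candidate at $s$ with probability $\varpi\{1+\theta_kaX^0(s)^\top v/X^0(s)^\top y_0\}$. Then $V$ has mean $m\gamma a^2\tau_0^{-2}=2(1-\eta_1)^2m\log p$, and variance at most its mean. Since $\log m\sim\log p$, Proposition 5 and the same list argument finish the proof. ∎

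## E Proofs of key propositions

Throughout, $\bar x=\int X\,d\mu$. Given $y$, the likelihood of $\xi=\{s_1,\dots,s_k\}$ is proportional to $e^{-\gamma\bar x^\top y}\prod_lX(s_l)^\top y$.

### E.1 Proof of Proposition 1

The vector $U=\gamma^{-1}\mathbf Q_X^{-1}\int X\,d\xi$ satisfies $\mathbb E_*(U\mid y)=y$ and $\mathbb E_*\|U-y\|^2\le C/\gamma$. The posterior mean minimises the mean squared error, so
$$\mathbb E_*\|\bar Y-y\|^2\le C/\gamma.\tag{E.1}$$
This gives (3.1), because $y\mapsto yy^\top/(x^\top y\vee\delta)$ is Lipschitz on bounded sets.

For a unit vector $v$,
$$1/B\le\mathbb E_*(v^\top y)^2=\mathbb E_*\{(v^\top\bar Y)(v^\top U)\},\qquad\mathbb E_*(v^\top U)^2\le C/g.$$
By Cauchy–Schwarz, $\mathbb E_*(v^\top\bar Y)^2\ge g/C$, and so $\sigma^2\le C/g$.

Conversely, $\sigma^2\ge\delta/B^2$ always. For sparse layers $d\ge2$, so we may take $v\perp\bar Y(\emptyset)$. Then $v^\top\mathcal I(x)v\le C\,\mathbb P(\xi\ne\emptyset)\le C\gamma$. ∎

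### E.2 Proof of Proposition 2

Fix $\iota$ and put $I^A=I_\iota\cap[-A,A]$. Let $E^A\le E_\iota$ be the infimum of $\|f\|_2^2$ over all $f$ on $I^A$ with $f(0)=1$ and $[f]_\beta\le1$. By (A.2), such functions with $\|f\|_2^2\le E_\iota+1$ have uniformly bounded derivatives up to order $\nu$, and hence a common modulus of continuity. Thus $E^A>0$.

Take a smooth $\chi$ supported in $(-1,1)$ with $0\le\chi\le1=\chi(0)$. For the same functions $f$, Leibniz's rule gives $[f\chi(\cdot/A)]_\beta\le1+CA^{-(\beta-\nu)}$ on $I_\iota$. Dilating the argument by a factor tending to one makes this product feasible for $E_\iota$. Hence $E^A\to E_\iota$ as $A\to\infty$.

By homogeneity, $|f(0)|\le\max\{[f]_\beta,\|f\|_2/\sqrt{E^A}\}$ on $I^A$. Use the Hahn–Banach theorem to extend $(f,f)\mapsto f(0)$ to pairs $(f_1,f_2)$, with $f_1$ Hölder and $f_2\in L^2(I^A)$, dominated by $\max\{[f_1]_\beta,\|f_2\|_2/\sqrt{E^A}\}$. The extension has the form $\ell(f_1)+\int\varphi f_2$, with $\ell(f)=f(0)-\int\varphi f$. Maximising over $f_1$ and $f_2$ separately gives $b(\varphi)+\sqrt{E^A}\|\varphi\|_2\le1$.

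Smooth functions supported in the interior of $I^A$ are dense in $L^2(I^A)$, and remain dense under finitely many continuous linear constraints. So approximate $\varphi$ by such a function $\varphi_\iota$ with the same moments of orders $0,\dots,\nu$. Taylor's formula gives $b(\varphi_\iota)\le b(\varphi)+C_A\|\varphi_\iota-\varphi\|_2$. Choose $A$ large, and then the approximation close. ∎

### E.3 Proof of Proposition 3

Let $\tilde{\mathbf X}\in\mathbb R^{R\times d}$ contain the cell averages of $X$. By (A.3), $\tilde{\mathbf Q}=\tilde{\mathbf X}^\top\tilde{\mathbf X}/R=\mathbf Q_X+o(1)$.

Put $\gamma_1=\epsilon\gamma/(4q)\le1/4$. The events of column $j$ with a given label form a Poisson process of total mass $m_j=\gamma_1\bar x^\top Y_j\le B^2$. The probability that this process is nonempty and its chosen event lies in cell $c$ is $\alpha_j\gamma_1\tilde X_c^\top Y_j/R$. Here $\alpha_j=(1-e^{-m_j})/m_j\in[e^{-B^2},1]$, with $\alpha_j=1$ if $m_j=0$. Different labels are independent, so
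$$\mathbb E\mathbf P_1=\mathbb E\mathbf P_2=\frac\Lambda R\tilde{\mathbf X}\boldsymbol\Gamma\tilde{\mathbf X}^\top,\qquad\boldsymbol\Gamma=\frac1p\sum_j\alpha_j^2Y_jY_j^\top,\qquad\Lambda=\frac{pq\gamma_1^2}R\ge\frac{\epsilon^2ng}{32M}.$$
This mean has rank $d$, nonzero singular values of order $\Lambda$, and row and column sums $O(\Lambda)$. Also $\Lambda^{-1}\log R\le Cr^2/\epsilon^2\to0$.

The matrix $\mathbf P_1$ is a sum of independent matrices, each either zero or with a single nonzero entry equal to one. Its variance statistic is bounded by the largest expected row or column sum. By Section A.2, $\|\mathbf P_1-\mathbb E\mathbf P_1\|=o(\Lambda)$ with overwhelming probability.

The rows of $\tilde{\mathbf X}\tilde{\mathbf Q}^{-1/2}$ have norm at most $2B^2$, so the projection in Step 1 does not increase the error. Wedin's theorem then gives
$$\|\boldsymbol\Phi-\tilde{\mathbf X}\tilde{\mathbf Q}^{-1/2}\mathbf O\|_F=o(\sqrt R)$$
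for some orthogonal $\mathbf O$. In particular, $\mathbf G=\boldsymbol\Gamma\tilde{\mathbf X}^\top\boldsymbol\Phi/R$ is well conditioned.

Given $\mathbf P_1$, the entries of $\mathbf P_2\boldsymbol\Phi-\Lambda\tilde{\mathbf X}\mathbf G$ have type $(C\Lambda,C)$. By (A.1), $\|\check{\mathbf F}/\Lambda-\tilde{\mathbf X}\mathbf G\|_{2,\infty}=o(1)$ with overwhelming probability. After normalisation, (A.3) gives $F=\mathbf G_1^\top X+o(1)$ uniformly, with $\mathbf G_1$ well conditioned.

Since $\int FF^\top d\mu=\mathbf I$, we obtain $\mathbf T\mathbf G_1=\mathbf I+o(1)$. This proves the first and third claims. Bessel's inequality gives $\|\mathbf TY_j\|^2\le\int(X^\top Y_j)^2d\mu\le B^4$. ∎

### E.4 Proof of Proposition 4

Condition on fold 1 and the event of Proposition 3. The projection $\Pi$ fixes $\mathbf Ty$ and $\mathbf T\bar Y$.

For dense layers, given $y$, the vector $\gamma^{-1}\int F\,d\xi^{-i}$ has mean $\mathbf Ty+O(\epsilon+1/N)$ and variance $O(1/\gamma)$. The claim follows from (E.1).

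For sparse layers, $\mathbb P(\xi^{-i}\ne\xi)\le C\gamma(\epsilon+1/N)$. It therefore suffices to bound $\mathbb E_*\|Z(\xi)-\mathbf T\bar Y\|^2$. We have $\mathbb E(1-1/\epsilon)^{D_j}=e^{-\gamma\bar x^\top Y_j}$, so Mecke's formula gives
$$\mathcal M_k:=\mathbb E\hat{\mathcal M}_k=\frac1p\sum_je^{-\gamma\bar x^\top Y_j}(\mathbf TY_j)^{\otimes k}.$$
Write $(D)_k$ for the falling factorial. Since $(D+k)_k\le k!\,2^{D+k}$,
$$\mathbb E\{(D_j)_k^2\,\epsilon^{-2(D_j-k)}\}=(\mathbb ED_j)^k\,\mathbb E\{(D_j+k)_k\,\epsilon^{-2D_j}\}\le C_k(\epsilon\gamma)^ke^{C/\epsilon}.$$
Let $e_k$ be the Frobenius norm of $\hat{\mathcal M}_k-\mathcal M_k$. As $1/\epsilon\le\sqrt{\log N}$, independence of the columns gives $\mathbb Ee_k^2\le N^{o(1)}/(p\gamma^k)$ for fixed $k$.

If we replace $\hat{\mathcal M}$ by $\mathcal M$ and $F$ by $\mathbf T^{-\top}X$, the ratio in (2.1) becomes exactly $\mathbf T\bar Y$. Its denominator is then at least $\delta^ke^{-B^2\gamma}$. Since $Z$ is bounded, on configurations of $k$ points
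$$\|Z-\mathbf T\bar Y\|\le C_k(e_k+e_{k+1})+o(1)\,\mathbb I\{k\ge1\}.$$

The generic column has at least $k$ points with probability at most $(B^2\gamma)^k/k!$. Averaged over fold 2, each fixed $k$ therefore contributes at most $N^{o(1)}/(p\gamma)+o(\gamma)$ to the mean squared error. This is $o(\gamma)$, because $p\gamma^2\ge Nng\ge N$ for large $N$. The contribution of $k>k_0$, divided by $\gamma$, tends to zero as $k_0\to\infty$, uniformly in $N$. Markov's inequality completes the proof. ∎

### E.5 Proof of Proposition 5

Fix $k$, and let $P_\pm$ be the laws of the trials in group $k$ when $\theta_k=\pm1$. Put
$$V_k=\varpi\sum_lz_{kl}^2,\qquad\ell=\log(P_+/P_-),\qquad\alpha=\sum\sqrt{P_+P_-},\qquad Q=\sqrt{P_+P_-}/\alpha .$$
The measure $Q$ is a product measure.

Consider one trial with parameter $z$, and put $z'=\varpi z/(1-\varpi)$. Its factor in $\alpha$ is
$$\varpi\sqrt{1-z^2}+(1-\varpi)\sqrt{1-z'^2}=1-\{\tfrac12+o(1)\}\varpi z^2.$$
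Its term in $\ell$ is $2z+O(|z|^3)$ on success and $-2z'+O(|z'|^3)$ on failure. Under $Q$ this term has mean $O(\varpi|z|^3)$ and variance $O(\varpi z^2)$. Thus $\mathbb E_Q|\ell|\le o(V_k)+C\sqrt{V_k}$.

By Jensen's inequality, the Bayes error for $\theta_k$ is
$$\varepsilon_k=\tfrac12\alpha\,\mathbb E_Qe^{-|\ell|/2}\ge\tfrac12\exp\big[-\{\tfrac12+o(1)\}V_k-C\sqrt{V_k}\big],$$
uniformly in $k$. The right side is convex and decreasing in $V_k$. A second use of Jensen's inequality gives $\sum_k\varepsilon_k\ge m^{\eta-o(1)}\to\infty$. The posterior is a product, so the best guess succeeds with probability $\prod_k(1-\varepsilon_k)\to0$. ∎

### E.6 Proof of Proposition 6

Moving $x$ by $o(1)$ multiplies each quadratic form $v^\top\mathcal I(x)v$ by $1+o(1)$. It is therefore enough to treat $x$ in the range of $X^0$. For dense layers the claim then follows from (3.1).

For sparse layers the floor is inactive, and
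$$v^\top\mathcal I(x)v=\sum_{k\ge0}\frac{\gamma^k}{k!}\int\frac{(v^\top a_k)^2}{x^\top a_k}\,d\mu^k,\qquad a_k(s_1,\dots,s_k)=\frac1p\sum_jY_je^{-\gamma\bar x^\top Y_j}\prod_{l=1}^kX(s_l)^\top Y_j .$$
Take $\|v\|=1$. The $k$th term is at most $C(C\gamma)^k/k!$, and $x^\top a_k$ is bounded away from zero for fixed $k$.

Passing from $(X^0,Y^0)$ to $(X,Y)$ changes $\bar x$ by $o(1)$. By Chebyshev's inequality, it changes each tensor $p^{-1}\sum_je^{-\gamma\bar x^\top Y_j}Y_j^{\otimes(k+1)}$ by $o(\gamma)+O_{\mathbb P}(p^{-1/2})$. This is $o_{\mathbb P}(\sqrt\gamma)$, because $p\gamma=Nn\to\infty$. So the square root of the term $k=0$ changes by $o_{\mathbb P}(\sqrt\gamma)$.

Since $X=X^0$ outside a set of measure $o(1)$, the sum over $k\ge1$ changes by $o_{\mathbb P}(\gamma)$. Hence $\{v^\top\mathcal I(x)v\}^{1/2}$ changes by $o_{\mathbb P}(\sqrt\gamma)$, uniformly in $v$ and $x$. Its original value is at least $\sigma_0^{-1}\asymp\sqrt\gamma$, which proves the claim. ∎
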